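# WHY THE CURRICULUM & SELF-PACED LEARNING BOUND HOLDS: A PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Zhao, Meng and Xu explained curriculum learning (CL) and self-paced learning (SPL) by bounding the target risk of a classifier trained on a deviated distribution. Their proof imports two tools: the Bretagnolle–Huber inequality for the deviation, and the Rademacher generalization bound for the sampling error. We give a short, self-contained proof in which the first tool also supplies all the concentration that is needed. It consists of a two-line change-of-measure inequality, an induction whose step is one display, and one conditional expectation. It uses no martingale inequality, moment generating function, Hoeffding lemma or contraction principle. Both forms of the theorem follow together, with smaller constants and higher confidence.

*Key words and phrases.* Curriculum learning, self-paced learning, Rademacher complexity, change of measure.

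## 1. Introduction.

*Curriculum learning* [3] and *self-paced learning* [10] train a model on reliable samples first and admit doubtful ones later. Gong, Zhao, Meng and Xu [8] modelled each stage of this process as a mixture of the target distribution and an error distribution. Their main result, [8, Theorem 4.6], bounds the target risk by the empirical risk, a Rademacher complexity, a confidence term and a Kullback–Leibler (KL) term.

The proof in [8] is brief because most of its work lies in two quoted lemmas. Written out, it needs the Bretagnolle–Huber inequality, McDiarmid's inequality with its exponential-moment proof, symmetrization, a passage from losses to classifiers, and union bounds over classes and complexity estimates.

This paper shortens that chain. The main saving is that the inequality responsible for the KL term also yields the confidence term, so no separate concentration machinery is needed. In addition, a single identity leads from the centered loss to the Rademacher process of the classifiers. Beyond basic integration, we use only the inequalities of Jensen and Cauchy–Schwarz.

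Section 2 reviews earlier work, and Section 3 explains the idea. Section 4 contains the complete proof. Section 5 compares it with previous arguments, and Section 6 concludes.

## 2. Related work.

Bengio et al. [3] defined a curriculum as a sequence of reweighted training distributions, and Kumar et al. [10] let the learner choose the weights. The survey [19] presents [8] as the account of CL based on data distributions. Other theoretical studies, such as [20, 21], concern different models. We know of no later proof devoted to the theorem of [8], so our benchmark is its argument combined with the shortest proofs we know of its ingredients.

Rademacher risk bounds were developed in [9, 2], among other works. Their standard proof, from [15] to the recent [1, Theorem 9.5], combines McDiarmid's inequality [14] with symmetrization by an independent copy of the sample [7]. McDiarmid's inequality can also be proved by the entropy method [13] or by Marton's transportation method [12, 16].

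We borrow the following ideas.

- Lemma 4.3 is the Bretagnolle–Huber inequality [4]. Its proof through the Hellinger affinity is classical; see [18, Section 2.4] and [5].
- Lemma 4.4 is McDiarmid's inequality with a weaker constant. Conditioning on an event and combining KL costs by Cauchy–Schwarz is Marton's idea [12]. Induction on the sections of an event is familiar from Talagrand [17].
- Identity (6) is a form of the usual symmetrization, written as a conditional expectation in the manner of decoupling arguments [6].
- Treating the generalization gap minus the empirical complexity as one variable is a known device. The resulting replacement of $\ln(2/\delta)$ by $\ln(1/\delta)$ is recorded, for example, in [11, Theorem 2].

Our contribution is to arrange these ideas so that one inequality carries the whole theorem.

## 3. A common understanding of deviation and sampling error.

The empirical risk can differ from the target risk for two reasons: the data come from the wrong distribution, or the sample is unlucky. The second reason can be viewed as an instance of the first. Conditioning the sample on an unlucky event of probability $\beta$ produces another wrong distribution, at KL divergence $\ln(1/\beta)$ from the original one.

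In both cases, then, we must bound how far a mean can move under a change of distribution. Lemma 4.3 does this for one variable, and Lemma 4.4 applies it to one sample point at a time.

## 4. SPL learning theory.

### 4.1. Problem setting.

We use the setting of [8]. Let $\mathcal H$ be a nonempty family of classifiers $f:X\to\{-1,1\}$, with loss $L_f(x,y)=(1-yf(x))/2$. As usual, the classifiers and the suprema over $\mathcal H$ are assumed measurable. The target has two equally likely classes, with conditional distributions $P^+_{\rm target}$ and $P^-_{\rm target}$, so its risk is

$$\mathcal R(f)=\frac12\sum_{y=\pm1}\int L_f(x,y)\,dP^y_{\rm target}(x).$$

### 4.2. The curriculum format.

Given error distributions $E^\pm$ and a weight $\alpha_\lambda\in[0,1]$, the pace distribution $Q_\lambda$ has class-conditional distributions

$$Q^y_\lambda=\alpha_\lambda P^y_{\rm target}+(1-\alpha_\lambda)E^y. \tag{1}$$

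Let $(x_i,y_i)_{i=1}^m$ be i.i.d. from $Q_\lambda$. Write $m_\pm$ for the class sizes, $m^*=\min\{m_+,m_-\}$, and $\mathcal R^\pm_{emp}(f)$ for the average loss within each class. If $m^*=0$, the bounds below are read as $+\infty$.

### 4.3. The bound and its proof.

We begin with two definitions.

**Definition 4.1.** Let $\sigma_i$ be independent uniform signs. The empirical Rademacher complexity on class $y$ is

$$\hat{\mathfrak R}_{m_y}(\mathcal H)=\mathbb E_\sigma\sup_{f\in\mathcal H}\frac1{m_y}\sum_{i:\,y_i=y}\sigma_if(x_i)\ \ge 0.$$

Its mean over $m_y$ independent points from $Q^y_\lambda$ is $\mathfrak R_{m_y}(\mathcal H)$.

**Definition 4.2.** The KL divergence is $D_{KL}(\nu\|\mu)=\int\ln\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $+\infty$ otherwise. We put

$$\Delta_\lambda=(1-\alpha_\lambda)\sum_{y=\pm1}\sqrt{1-\exp\{-D_{KL}(P^y_{\rm target}\|E^y)\}}.$$

The proof rests on the following inequality.

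**Lemma 4.3.** *Let $\nu,\mu$ be probability measures with $D=D_{KL}(\nu\|\mu)$, and let the measurable function $u$ take values in an interval of length $c$. Then*

$$\int u\,d\nu-\int u\,d\mu\le c\sqrt{1-e^{-D}}\le c\sqrt D.$$

*Proof.* Subtract a constant so that $|u|\le c/2$. Let $p,q$ be the densities of $\nu,\mu$ with respect to $\nu+\mu$, and let $\rho=\int\sqrt{pq}$. By Cauchy–Schwarz,

$$\int u\,(p-q)\le\frac c2\,\|\sqrt p-\sqrt q\|_2\,\|\sqrt p+\sqrt q\|_2=c\sqrt{1-\rho^2}.$$

By Jensen, $\rho=\int e^{-\frac12\ln(p/q)}d\nu\ge e^{-D/2}$, a bound that is trivial when $D=\infty$. Finally, $1-e^{-D}\le D$. □

**Lemma 4.4.** *Let $F$ be a bounded measurable function of independent variables $x_1,\dots,x_m$ that changes by at most $c_i$ when only $x_i$ changes. Let $v=\sum_i c_i^2$. If $\beta=\Pr(F\ge b)>0$, then*

$$b\le\mathbb EF+\sqrt{v\ln(1/\beta)}.$$

*Proof.* We use induction on $m$. For $m=0$, $F$ is a constant that is at least $b$.

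For $m\ge1$, let $\mu$ be the law of $x_1$, and put

$$u(x)=\mathbb EF(x,x_2,\dots,x_m),\qquad \beta_x=\Pr\big(F(x,x_2,\dots,x_m)\ge b\big).$$

Then $d\nu=(\beta_x/\beta)\,d\mu$ is a probability measure, and the nonnegative numbers

$$D=D_{KL}(\nu\|\mu)=\int\ln\frac{\beta_x}{\beta}\,d\nu,\qquad D'=\int\ln\frac1{\beta_x}\,d\nu$$

add up to $\ln(1/\beta)$. The induction hypothesis gives $b\le u(x)+\sqrt{(v-c_1^2)\ln(1/\beta_x)}$ whenever $\beta_x>0$, hence $\nu$-almost surely.

Integrate this against $\nu$. Apply Lemma 4.3 to $u$, whose values lie in an interval of length $c_1$, and apply Jensen to the square root. This gives

$$b\le\mathbb EF+c_1\sqrt D+\sqrt{(v-c_1^2)D'}\le\mathbb EF+\sqrt{v(D+D')},$$

where the last step is Cauchy–Schwarz. □

We can now prove the main result.

**Theorem 4.5.** *Let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal H$:*

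$$\mathcal R(f)\le\frac{\mathcal R^+_{emp}(f)+\mathcal R^-_{emp}(f)}2+\frac{\mathfrak R_{m_+}(\mathcal H)+\mathfrak R_{m_-}(\mathcal H)}2+\sqrt{\frac{\ln(1/\delta)}{2m^*}}+\frac{\Delta_\lambda}2, \tag{2}$$

$$\mathcal R(f)\le\frac{\mathcal R^+_{emp}(f)+\mathcal R^-_{emp}(f)}2+\frac{\hat{\mathfrak R}_{m_+}(\mathcal H)+\hat{\mathfrak R}_{m_-}(\mathcal H)}2+3\sqrt{\frac{\ln(1/\delta)}{2m^*}}+\frac{\Delta_\lambda}2. \tag{3}$$

*Proof.* It suffices to argue conditionally on the labels, with $m^*\ge1$. Then $S=(x_1,\dots,x_m)$ has independent coordinates $x_i\sim Q_\lambda^{y_i}$. Put $w_i=1/(2m_{y_i})$, so that

$$\sum_iw_i^2=\frac1{4m_+}+\frac1{4m_-}\le\frac1{2m^*}.$$

Define the gap and the complexity by

$$G=\sup_f\sum_iw_i\big(\mathbb EL_f(x_i,y_i)-L_f(x_i,y_i)\big),\qquad C=\mathbb E_\sigma\sup_f\sum_iw_i\sigma_if(x_i).$$

Taking the supremum separately on each class gives

$$C\le\tfrac12\hat{\mathfrak R}_{m_+}(\mathcal H)+\tfrac12\hat{\mathfrak R}_{m_-}(\mathcal H). \tag{4}$$

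By (1), $P^y_{\rm target}-Q^y_\lambda=(1-\alpha_\lambda)(P^y_{\rm target}-E^y)$. Lemma 4.3 with $u=L_f(\cdot,y)$ and $c=1$ therefore gives $\mathcal R(f)-\sum_iw_i\mathbb EL_f(x_i,y_i)\le\Delta_\lambda/2$. Hence, for every $f$,

$$\mathcal R(f)\le\tfrac12\mathcal R^+_{emp}(f)+\tfrac12\mathcal R^-_{emp}(f)+G+\tfrac12\Delta_\lambda. \tag{5}$$

Next, draw the signs $\sigma$ independently of $S$. Let $\tilde x_i=x_i$ if $\sigma_i=y_i$, and otherwise let $\tilde x_i$ be a fresh independent draw from $Q^{y_i}_\lambda$. For every value of $\sigma$, the sample $(\tilde x_i)$ has the law of $S$, so it is independent of $\sigma$. Moreover,

$$\mathbb E[\sigma_if(\tilde x_i)\mid S]=\tfrac12y_if(x_i)-\tfrac12y_i\mathbb Ef(x_i)=\mathbb EL_f(x_i,y_i)-L_f(x_i,y_i). \tag{6}$$

A supremum of means is at most the mean of the supremum, so

$$\mathbb EG\le\mathbb E\sup_f\sum_iw_i\sigma_if(\tilde x_i)=\mathbb EC.$$

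Finally, changing $x_i$ moves $G$ by at most $w_i$ and $C$ by at most $2w_i$. Thus Lemma 4.4 applies to $F=G-\mathbb EC$ with $c_i=w_i$, and to $F=G-C$ with $c_i=3w_i$. In both cases $\mathbb EF\le0$, so the choice $b=\sqrt{v\ln(1/\delta)}$ forces $\Pr(F\ge b)\le\delta$. Each of

$$G\le\mathbb EC+\sqrt{\frac{\ln(1/\delta)}{2m^*}},\qquad G\le C+3\sqrt{\frac{\ln(1/\delta)}{2m^*}}$$

therefore holds with probability at least $1-\delta$. Substituting into (5), and using (4) or its expectation, gives (2) and (3). □

**Corollary 1** ([8, Theorem 4.6]). *For any $\delta>0$, with confidence at least $1-2\delta$, every $f\in\mathcal H$ satisfies both*

$$\mathcal R(f)\le\frac{\mathcal R^+_{emp}(f)+\mathcal R^-_{emp}(f)}2+\frac{\mathfrak R_{m_+}(\mathcal H)+\mathfrak R_{m_-}(\mathcal H)}2+\sqrt{\frac{\ln(1/\delta)}{m^*}}+\Delta_\lambda$$

*and*

$$\mathcal R(f)\le\frac{\mathcal R^+_{emp}(f)+\mathcal R^-_{emp}(f)}2+\frac{\hat{\mathfrak R}_{m_+}(\mathcal H)+\hat{\mathfrak R}_{m_-}(\mathcal H)}2+3\sqrt{\frac{\ln(2/\delta)}{m^*}}+\Delta_\lambda.$$

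*Proof.* For $\delta\ge1/2$ there is nothing to prove. Otherwise (2) and (3) hold together with probability at least $1-2\delta$, and their right-hand sides are no larger than these. □

These are inequalities (14) and (15) of [8]. Theorem 4.5 halves their KL term and reduces their confidence terms by a factor of at least $\sqrt2$.

## 5. Proof insight: Revisiting previous arguments.

### 5.1. The standard route.

The table compares Section 4 with the proof of [8] once its quoted lemmas are proved as in [15, 18].

| Task | Standard route | Section 4 |
|---|---|---|
| Deviation from the target | Bretagnolle–Huber | Lemma 4.3 |
| Fluctuation of one sample point | Hoeffding's lemma, or a series bound on $\cosh$ | Lemma 4.3 again |
| Tail bound for $m$ points | Martingale decomposition, iterated exponential moments, Markov's inequality, optimization of a parameter | The induction of Lemma 4.4 |
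| From the gap to the complexity of $\mathcal H$ | Independent copy, exchange of pairs, splitting of the supremum, passage from losses to classifiers | Identity (6) |
| Empirical complexity | A further concentration bound and a union bound | The same step, with $c_i=3w_i$ |
| Two classes | Separate bounds and a union bound | One weighted sum |

The savings in the last two rows could also be made within the standard route. That route would still need an exponential-moment estimate in addition to the Bretagnolle–Huber inequality, followed by the steps that convert it into a tail bound. Section 4 needs neither.

### 5.2. The transportation route.

The usual form of Marton's method [12, 16] starts from Pinsker's inequality. It constructs couplings to prove a transportation inequality for every law on the product space, and then deduces concentration. Lemma 4.4 inducts directly on the tail bound. It changes the law of only one coordinate, constructs no coupling, and reduces the chain rule for KL divergence to

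$$\ln(\beta_x/\beta)+\ln(1/\beta_x)=\ln(1/\beta).$$

The cost of using Lemma 4.3 in place of Pinsker's inequality is a tail bound $e^{-t^2/v}$ instead of the sharp $e^{-2t^2/v}$. Treating both classes at once recovers this factor of two, since $\sum_iw_i^2\le1/(2m^*)$.

## 6. Conclusion.

We have proved both forms of the CL/SPL risk bound of Gong, Zhao, Meng and Xu from first principles, uniformly over the hypothesis class and with improved constants. One change-of-measure inequality controls both the deviation of the curriculum from the target and the effect of an unlucky sample. The argument uses only independence of the inputs given the labels, so it also covers sampling with prescribed class sizes.
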